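# Online learning with self-selected side observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandits with $N$ arms and $T$ rounds in which an unplayed arm may volunteer its loss, with a probability that *depends on that loss*. An arm with loss $x$ volunteers with probability $r_t/v_t(x)$. The rate $r_t$ and the bounded profile $v_t$ are hidden and may change in every round, and the learner knows only a class containing the profiles. Constant profiles give Erdős–Rényi side observations. For every closed convex class, we determine the minimax regret in terms of a modulus of the class, up to constants when $N\ge T^2$ and up to one logarithmic factor for all $N$. With many arms and rates at least $r$, the regret is of order $\sqrt{T\log N/r}$ for binary losses and $T^{2/3}(\log N/r)^{1/3}$ for nondecreasing profiles. If the profiles are monotone but their direction can change, side observations are worthless in the worst case, even when every arm volunteers with probability $0.99$.

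## 1 INTRODUCTION

The price of learning to choose among $N$ actions depends on how much is disclosed after each choice. It grows logarithmically with $N$ when all losses are disclosed, and polynomially when only the incurred loss is (Auer et al., 2002). Between these extremes lie problems with *side observations* (Mannor and Shamir, 2011; Alon et al., 2013). A recommender hears from users it did not survey, and a base station receives readings from sensors it did not poll.

Kocák, Neu and Valko (2016) showed that such observations help even when their frequency is unknown. In their Erdős–Rényi model, each unplayed arm is observed with a hidden probability $r_t$. If $r_t\ge\log T/(2N-2)$, their algorithm Exp3-Res has a regret bound with leading term $\sqrt{\log N\sum_t1/r_t}$. It calibrates the importance weight of an arm on the other arms, which is valid because all arms are equally likely to be seen.

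Unsolicited reports seldom behave this way. Unhappy users write more often than satisfied ones, and a sensor with a weak signal is less likely to be heard. Everyone may follow the same rule, but the rule involves the value being reported. We ask *what side observations are worth when the hidden number $r_t$ becomes a hidden function of the loss*.

The difficulty is that this function changes in every round, while each round supplies only one loss that is free of selection, namely that of the played arm. Our main contribution is to determine what this one sample achieves. We attach a modulus $\omega$ to each closed convex class of profiles, and give an algorithm, Exp3-Sel, with regret of order

$$T\,\omega\Big(\tfrac1T\sqrt{\log N\textstyle\sum_t1/r_t},\ \infty\Big).$$

Thus selection passes the average regret of the Erdős–Rényi model through $\omega$. For rates bounded below by $r$, we prove a matching lower bound for each such class. The second argument of $\omega$ accounts for smaller $N$. When $N\ge T^2$ and $r$ is below a constant, we obtain the following orders, each capped at $T$.

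| Profiles | Minimax regret |
|---|---|
| constant on each of $d$ equal intervals | $\sqrt{dT\log N/r}$ |
| Hölder of order $\beta$ | $T^{\frac{\beta+1}{2\beta+1}}(\log N/r)^{\frac{\beta}{2\beta+1}}$ |
| all nondecreasing, or all nonincreasing | $T^{2/3}(\log N/r)^{1/3}$ |
| monotone, with a changing direction | $T$ |

The last class is not convex and has its own lower bound. To our knowledge, the best explicit guarantee previously available in these cases was the $O(\sqrt{NT})$ obtained by discarding side observations (Audibert and Bubeck, 2010).

The closest negative result is due to Cohen, Hazan and Koren (2016), who force regret $\Omega(\sqrt{NT})$ by tying the visibility of the best arm to its loss. Our lower bounds borrow their idea of making that arm's reports look ordinary. However, their construction gives the best arm its own observation rule, which our model forbids. Esposito et al. (2022) allow unknown edge probabilities that are fixed in time and independent of the losses. Cortes et al. (2020) treat dependent graphs and losses in a stochastic setting. Mahrooghi et al. (2024) study stochastic bandits in which the played arm's outcome is missing not at random.

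Several of our tools have precedents. Choosing loss estimates by optimization is due to Lattimore and Szepesvári (2020). Foster et al. (2022) relate that method to a general complexity measure, with a lower bound in terms of a localized variant. Here their measure would range over mixtures of entire $N$-arm environments, whereas $\omega$ involves only functions on $[0,1]$ and appears in both bounds. Reading a linear estimator off a modulus problem goes back to Donoho and Liu (1991). Lemma 2 is a size-biasing identity of the kind used in survey sampling by Lahiri (1951), and our learning rate follows the pattern of de Rooij et al. (2014).

## 2 PROBLEM DEFINITION

Let $N,T\ge2$ and $\kappa\ge2$. The learner knows a nonempty class $\mathcal V$ of *profiles* $v:[0,1]\to[1,\kappa]$. Round $t$ proceeds as follows.

1. The environment, which may use the past, picks losses $\ell_t\in[0,1]^N$, a rate $r_t\in(0,1]$ and a profile $v_t\in\mathcal V$.
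2. The learner draws an arm $I_t\sim p_t$ and incurs $\ell_{t,I_t}$.
3. Each arm $i$ joins the set $B_t$ of volunteers with probability $r_t/v_t(\ell_{t,i})$, independently of the other arms and of $I_t$.
4. The learner sees only the pairs $(i,\ell_{t,i})$ with $i\in B_t\cup\{I_t\}$.

The regret is $R_T=\max_k\mathbb E\sum_t(\ell_{t,I_t}-\ell_{t,k})$. Let $R_T^*(r)$ be its minimax value over environments with all $r_t\ge r$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\kappa$, and on $\beta$ for Hölder classes. Unless stated otherwise, $\mathcal V$ is convex and closed in the topology of pointwise convergence.

A learner who knew $r_t$ and $v_t$ would weight a volunteered loss $x$ by $v_t(x)/r_t$. The volunteers alone cannot supply this weight, since a rare loss that is readily reported looks like a common loss that is seldom reported. The following modulus measures how much of this ambiguity survives the sample from the played arm.

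Let $\mathcal K=\{av:a\in[0,1],\,v\in\mathcal V\}$. This set is convex, and its restriction to any finite set is compact. A *perturbation* consists of a finitely supported probability measure $\nu$ on $[0,1]$, a function $w\in\mathcal K$, and a function $u_x\in\mathcal K$ for each atom $x$. Writing $f_x=w-u_x$, we call it *balanced* if $\int f_x(x)\,d\nu(x)=0$. We set

$$A=\int xf_x(x)\,d\nu(x),\qquad \rho^2=\int\|f_x\|_\nu^2\,d\nu(x),\qquad \sigma^2=\int f_x(x)^2\,d\nu(x),$$

where $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. For $\varepsilon>0$ and $\tau\in(0,\infty]$, define

$$\omega(\varepsilon,\tau)=\sup\{A:\ \text{balanced perturbations with }\rho\le\varepsilon,\ \sigma\le\tau\}.$$

Informally, $\nu$ is the law of the volunteered losses, and the environment lowers the profile by $f_x$ whenever the best arm has loss $x$. Then $A$ is that arm's advantage, $\rho$ is the trace left on the other arms, and $\sigma$ is the trace left on the arm itself.

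**Lemma 1.** *Every balanced perturbation satisfies $A\le\omega(\varepsilon,\tau)\max\{1,\rho/\varepsilon,\sigma/\tau\}$. In particular, $\omega(a\varepsilon,a\tau)\le a\,\omega(\varepsilon,\tau)$ for $a\ge1$. Moreover,*

$$\min\{1,\varepsilon,\tau\}/(2\kappa)\le\omega(\varepsilon,\tau)\le\min\{\kappa,\tau\}.$$

*Proof.* By convexity, dividing all $f_x$ by a number at least one gives another balanced perturbation. This proves the first claims. The upper bound follows from $|f_x|\le\kappa$ and $A\le\sigma$.

For the lower bound, fix $v_0\in\mathcal V$ and $a=\min\{1,\varepsilon,\tau\}/\kappa$. The *two-point perturbation* has $\nu$ uniform on $\{0,1\}$, $w=v_0/2$, $f_1=av_0/v_0(1)$ and $f_0=-av_0/v_0(0)$. It is balanced, with $A=a/2$, $\sigma=a$ and $\rho\le\kappa a$. ∎

## 3 ALGORITHM

Exp3-Sel is an exponential-weights method. In each round it divides the arms into at most $J$ *groups* and uses only the observations from the group of the played arm. We consider two versions.

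- The *plain* version has $J=1$.
- The *layered* version has $J=1+\lceil\log_2(NT)\rceil$. Its groups are $\{i:2^{-j}<p_{t,i}\le2^{1-j}\}$ for $1\le j<J$, and a last group containing the remaining arms, whose total probability is at most $1/T$.

Let $J_t$ be the number of nonempty groups. In Lemmas 2–5 we fix a round, condition on the past and on the environment's choice, and mostly omit $t$. We write $p(S)=\sum_{i\in S}p_i$ and $B_G=B\cap G$. When $I$ lies in group $G$, the learner uses the set $S=B_G\cup\{I\}$.

Our starting point is that, given $S$, the played arm has a law proportional to $p_jv(\ell_j)$. It therefore carries exactly the weights that we lack.

**Lemma 2.** *For every group $G$ and every function $F$,*

$$\mathbb E\big[\mathbf 1\{I\in G\}F(S,I)\big]=\frac1r\,\mathbb E\sum_{j\in B_G}p_jv(\ell_j)F(B_G,j).$$

*Proof.* The left side is $\sum_{j\in G}p_j\,\mathbb EF(B_G\cup\{j\},j)$. By independence, $B_G\cup\{j\}$ is distributed as $B_G$ conditioned on $j\in B$, an event of probability $r/v(\ell_j)$. ∎

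Let $\langle f,g\rangle_S=\sum_{j\in S}p_jf(\ell_j)g(\ell_j)$, with seminorm $\|\cdot\|_S$. Given $\eta>0$ and a *pivot* $c$, consider the concave program

$$\Phi(c,S)=\max_{w,\,u_i\in\mathcal K}\ \sum_{i\in S}p_i\Big[(\ell_i-c)(w-u_i)(\ell_i)-\frac1\eta\|w-u_i\|_S^2\Big].\tag{1}$$

It involves only the values of the functions at the losses in $S$. For $c\in[0,1]$ we have $0\le\Phi(c,S)\le\kappa p(S)$. Select a maximizer $(\bar w,(\bar u_i))$ by a rule that ignores which member of $S$ was played, and put

$$g_i=\frac2\eta(\bar w-\bar u_i),\qquad e_i(u)=(\ell_i-c)u(\ell_i)-\langle g_i,u\rangle_S,\qquad b_i=\max_{u\in\mathcal K}\{-e_i(u)\}.$$

**Lemma 3.** *For every $w\in\mathcal K$, the numbers $e_i(w)+b_i$ are nonnegative and*

$$\sum_{i\in S}p_i\Big[e_i(w)+b_i+\frac\eta4\|g_i\|_S^2\Big]\le\Phi(c,S).$$

*In particular, taking $w=0$ gives $b_i\ge0$ and $\sum_ip_ib_i\le\Phi(c,S)$.*

*Proof.* Nonnegativity follows from the definition of $b_i$. First-order optimality in (1) gives, for all $w,u_i\in\mathcal K$,

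$$\sum_ip_ie_i(w-u_i)\le\sum_ip_ie_i(\bar w-\bar u_i)=\Phi(c,S)-\frac\eta4\sum_ip_i\|g_i\|_S^2.$$

Maximize the left side over each $u_i$. ∎

The pivot is the Lagrange multiplier of the balance condition. We would like to minimize over it, but a pivot that depends on whether arm $i$ volunteered would bias the estimate for $i$. We therefore split the sample. Draw an independent, uniformly random subset $H\subseteq[N]$ and set

$$c(S)=\begin{cases}\text{the smallest minimizer of }\Phi(\cdot,S\cap H)\text{ on }[0,1],&p(S\cap H)\ge\eta,\\0,&\text{otherwise.}\end{cases}\tag{2}$$

Then solve (1) on all of $S$ with $c=c(S)$. With $G$ the group of $I$, define

$$\hat\ell_i=\frac{c\,\mathbf 1\{I\notin H\}}{p(G\setminus H)}+\mathbf 1\{i\in S\}\Big(g_i(\ell_I)-\frac{b_i}{p(S)}\Big)\qquad\text{for }i\in G\setminus H,\tag{3}$$

and $\hat\ell_i=0$ for the other arms. Finally, let $\delta=\Phi(c,S)/p(S)\in[0,\kappa]$.

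> **Algorithm 1: Exp3-Sel**
>
> Set $\hat L_{0,i}=0$ and $D_0=\log N$. For $t=1,\dots,T$:
>
> 1. Set $\eta_t=\log N/D_{t-1}$ and $p_{t,i}\propto\exp\big(-\eta_t\hat L_{t-1,i}/(4\kappa^2)\big)$.
> 2. Play $I_t\sim p_t$ and receive the observations.
> 3. Compute $\hat\ell_t$ and $\delta_t$ from (1)–(3) with $\eta=\eta_t$.
> 4. Set $\hat L_t=\hat L_{t-1}+\hat\ell_t$ and $D_t=D_{t-1}+\delta_t+J_t\eta_t$.

Lemma 2, applied conditionally on $H$, gives

$$\Psi\le\mathbb E\delta\le\kappa\Psi,\qquad\text{where }\ \Psi=\frac1r\sum_G\mathbb E\,\Phi(c(B_G),B_G).\tag{4}$$

The observable quantity $\delta$ controls both the bias and the variance of the estimates.

**Lemma 4.** *For every $i$, we have $\hat\ell_i\ge-4\kappa^2/\eta$ and $\mathbb E\hat\ell_i\le\ell_i/2$. Furthermore,*

$$\sum_ip_i\big(\ell_i/2-\mathbb E\hat\ell_i\big)\le\kappa\,\mathbb E\delta,\qquad\mathbb E\sum_ip_i\hat\ell_i^2\le3J_t+\frac{15\kappa^2}\eta\,\mathbb E\delta.$$

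*Proof.* We have $|g_i|\le2\kappa/\eta$, and hence $b_i\le\kappa c+2\kappa^2p(S)/\eta$. Rule (2) ensures that $c\le p(S)/\eta$. Thus

$$b_i/p(S)\le3\kappa^2/\eta,\tag{5}$$

and the lower bound on $\hat\ell_i$ follows.

For the bias, condition on $H$ and fix a group $G$ and an arm $i\in G\setminus H$. If $I\in G\setminus H$, then $c(S)=c(B_G)$. Since $I$ is independent of $B$, the first term of (3) contributes $\bar c=\mathbb E[c(B_G)\mid H]$ to the mean. By Lemma 2, the second term contributes

$$\frac1r\,\mathbb E\big[\mathbf 1\{i\in B\}\big((\ell_i-c)v(\ell_i)-e_i(v)-ab_i\big)\,\big|\,H\big].$$

Here $c,e_i,b_i$ are computed from $B_G$, and $a=\langle1,v\rangle_{B_G}/p(B_G)\in[1,\kappa]$. As $i\notin H$, the pivot $c(B_G)$ is independent of the event $i\in B$, so the term $(\ell_i-c)v(\ell_i)$ contributes $\ell_i-\bar c$. Therefore

$$\ell_i-\mathbb E[\hat\ell_i\mid H]=\frac1r\,\mathbb E\big[\mathbf 1\{i\in B\}(e_i(v)+ab_i)\,\big|\,H\big].$$

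By Lemma 3, each $e_i(v)+ab_i$ is nonnegative, and their $p$-weighted sum over $B_G$ is at most $\kappa\Phi(c,B_G)$. Multiply by $\mathbf 1\{i\notin H\}$, average over $H$ and use (4). This proves both claims about the mean.

For the second moment, apply $(x+y+z)^2\le3(x^2+y^2+z^2)$ to (3). In the $p$-weighted sum of squares, the pivot terms have mean at most one per nonempty group. By Lemmas 2 and 3, the terms $g_i(\ell_I)$ contribute at most $4\kappa\Psi/\eta\le2\kappa^2\,\mathbb E\delta/\eta$ in mean. By (5) and Lemma 3, the terms $b_i/p(S)$ contribute at most $3\kappa^2\delta/\eta$. ∎

We can now state the guarantee. The plain version needs no knowledge of the horizon, the rates or the modulus. The layered version uses the horizon only to set $J$.

**Theorem 1.** *Let $\varepsilon_T=\frac1T\sqrt{\log N\cdot\mathbb E\sum_t1/r_t}$ be finite. The plain and layered versions of Exp3-Sel satisfy, respectively,*

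$$R_T\lesssim T\,\omega(\varepsilon_T,\infty)\qquad\text{and}\qquad R_T\lesssim T\,\omega\Big(\sqrt J\,\varepsilon_T,\ \sqrt{N\log N/T}\Big).$$

## 4 PROOF OF THEOREM 1

We begin with an auxiliary result: the modulus bounds the program, even though the pivot is chosen on half of the data. Fix $\varepsilon,\tau$ and abbreviate $\omega=\omega(\varepsilon,\tau)$. For a nonempty set $S$, let

$$n(S)=\frac{p(S)}{\min_{i\in S}p_i},\qquad M(S)=\omega\,p(S)+\eta\Big[\kappa+\omega^2\Big(\frac1{\varepsilon^2}+\frac{n(S)}{\tau^2}\Big)\Big].$$

Both quantities increase with $S$.

**Lemma 5.** *For every fixed nonempty $S$, we have $\mathbb E_H\,\Phi(c(S),S)\le12M(S)$.*

*Proof.* Write $\Phi(c,S)=\max_{w\in\mathcal K}\sum_{i\in S}a_i(\ell_i-c,w,S)$, where

$$a_i(z,w,S)=p_i\max_{u\in\mathcal K}\big[z(w-u)(\ell_i)-\|w-u\|_S^2/\eta\big].$$

Since $\|f\|_S^2\ge p_if(\ell_i)^2$, we have $0\le a_i\le\eta z^2/4$. Each $a_i$ is convex in $z$ and vanishes at zero, so it is nondecreasing as $z$ moves away from zero in either direction. Removing other arms from $S$ can only increase it.

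*Step 1: a good pivot exists.* By this monotonicity, the minimum of $\Phi(\cdot,S)$ over $[0,1]$ equals its infimum over $\mathbb R$. The objective of (1) is affine in $c$, and is continuous and concave on a compact convex set in the other variables. By the minimax theorem, this infimum is the maximum of the objective subject to $\sum_ip_i(w-u_i)(\ell_i)=0$.

Among arms with equal losses, replace the $u_i$ by their $p$-weighted average. This preserves the constraint and does not decrease the objective. Let $m=p(S)$ and let $\nu$ assign mass $p_i/m$ to each $\ell_i$, $i\in S$. We obtain a balanced perturbation, and the objective equals $mA-m^2\rho^2/\eta$.

Every atom has mass at least $1/n(S)$, so $\sigma^2\le n(S)\rho^2$. With $\theta^2=\varepsilon^{-2}+n(S)\tau^{-2}$, Lemma 1 gives $A\le\omega(1+\theta\rho)$. Maximizing over $\rho$ yields

$$\min_{c\in[0,1]}\Phi(c,S)\le m\omega+\eta\omega^2\theta^2/4\le M(S).$$

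Put $M=M(S)$. If $p(S\cap H)\ge\eta$, apply this bound to $S\cap H$, and otherwise use $\Phi(0,S\cap H)\le\kappa\eta$. For every $H$, we get

$$\Phi(c(S),S\cap H)\le M.\tag{6}$$

*Step 2: the pivot remains good on $S$.* Define $\Phi^+$ and $\Phi^-$ like $\Phi$, with $\ell_i-c$ replaced by $\max\{\ell_i-c,0\}$ and $\min\{\ell_i-c,0\}$, respectively. Then $\Phi^\pm\le\Phi\le\Phi^++\Phi^-$. Both are continuous in $c$, with $\Phi^+$ nonincreasing and $\Phi^-$ nondecreasing.

Fix $y\ge4M$ such that $\Phi^+(c,S)\ge y$ for some $c\in[0,1]$. Let $c_y$ be the largest such $c$, and let $w_y$ attain $\Phi^+(c_y,S)$. Neither depends on $H$. If $\Phi^+(c(S),S)\ge y$, then $c(S)\le c_y$, and (6) gives

$$M\ge\Phi^+(c_y,S\cap H)\ge\sum_{i\in S}\mathbf 1\{i\in H\}\,a_i\big(\max\{\ell_i-c_y,0\},w_y,S\big).$$

The last sum has independent terms in $[0,\eta/4]$ and mean $\mu\ge y/2\ge2M$. By Chernoff's bound, it is at most $\mu/2$ with probability at most $\exp(-\mu/(2\eta))\le\exp(-y/(4\eta))$.

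Integrating over $y$ gives $\mathbb E_H\Phi^+(c(S),S)\le4M+4\eta$. The same argument applies to $\Phi^-$, with $c_y$ the smallest admissible point. Since $M\ge2\eta$, the lemma follows. ∎

We now bound the regret by $\mathbb ED_T$, using the potential argument of Györfi and Ottucsák (2007). Put $\gamma_t=\eta_t/(4\kappa^2)$ and $W_t=\frac1N\sum_i\exp(-\gamma_t\hat L_{t-1,i})$. The $\gamma_t$ are nonincreasing, and $\gamma_t\hat\ell_{t,i}\ge-1$ by Lemma 4. Jensen's inequality and $e^{-x}\le1-x+x^2$ for $x\ge-1$ give

$$\frac{\log W_{t+1}}{\gamma_{t+1}}-\frac{\log W_t}{\gamma_t}\le-\sum_ip_{t,i}\hat\ell_{t,i}+\gamma_t\sum_ip_{t,i}\hat\ell_{t,i}^2.$$

Summing over $t$, we obtain for every arm $k$

$$\sum_{t,i}p_{t,i}\hat\ell_{t,i}-\hat L_{T,k}\le\frac{\log N}{\gamma_{T+1}}+\sum_{t,i}\gamma_tp_{t,i}\hat\ell_{t,i}^2.\tag{7}$$

Taking expectations and applying Lemma 4 gives

$$\tfrac12R_T\le4\kappa^2\,\mathbb ED_T+\mathbb E\sum_t\big[J_t\eta_t+(\kappa+4)\delta_t\big]\lesssim\mathbb ED_T.$$

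It remains to show that $\mathbb ED_T\lesssim T\omega$. Take $\varepsilon=\sqrt J\varepsilon_T$, with $\tau=\infty$ in the plain version and $\tau=\sqrt{N\log N/T}$ in the layered one. Let $\zeta=\min\{\varepsilon,\tau\}$. If $\zeta>1$, then $\omega\gtrsim1$ and the theorem is trivial. So assume $\zeta\le1$, in which case $\zeta\lesssim\omega$ by Lemma 1. With $m_t=\min\{J/r_t,N\}$, we have

$$J_t\le\min\{J,N\}\le m_t,\qquad\mathbb E\sum_tm_t\le T^2\zeta^2/\log N.\tag{8}$$

Write $\mathbb E_t$ for the conditional expectation used in Section 3. We have $\mathbb E_tp_t(B_t)\le r_t$ and $\mathbb E_t|B_t|\le Nr_t$, so the expected number of groups meeting $B_t$ is at most $r_tm_t$. In the layered version, $n(B_G)\le2|B_G|$ for all but the last group, and the last group contributes at most $\kappa/T$ to $\Psi$. In the plain version, the term involving $n$ vanishes. Hence (4) and Lemma 5 give

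$$\mathbb E_t[D_t-D_{t-1}]\lesssim\omega+\frac1T+\eta_tQ_t,\qquad Q_t=m_t+\frac{\omega^2J}{r_t\varepsilon^2}+\frac{\omega^2N}{\tau^2}.$$

By (8) and the choice of $\varepsilon$ and $\tau$, we have $\mathbb E\sum_tQ_t\lesssim T^2\omega^2/\log N$.

The event $D_{t-1}\ge T\omega$ is determined before round $t$ and implies $\eta_t\le\log N/(T\omega)$. The rounds in which it holds therefore add $\lesssim T\omega+1$ to $\mathbb ED_T$. The other rounds form an initial segment. Since $\eta_t\le1$, at the end of that segment

$$D_t\le\log N+T\omega+\kappa+\min\{J,N\}.$$

Finally, (8) gives $\min\{J,N\}\log N\le T\zeta^2\lesssim T\omega$, which absorbs all the additive terms. ∎

## 5 LOWER BOUNDS

Both of our constructions use a standard testing argument, whose first part follows Auer et al. (2002).

**Lemma 6.** *For each $k\in[N]$, consider an i.i.d. environment in which the mean loss of arm $k$ is at least $\Delta$ below that of every other arm. Let $P_k^j$ be the law of the feedback from playing $j$, and let $P_0^j$ be reference laws. Suppose that both Kullback–Leibler divergences between $P_k^j$ and $P_0^j$ are at most $\alpha$ when $j\ne k$, and at most $\alpha'$ when $j=k$. Then every learner has regret at least $\Delta T/4$ in one of these environments, provided that*

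*(a) $T(\alpha+\alpha'/N)\le1/8$, or*

*(b) $N\ge\max\{T^2,256\}$ and $T\alpha\le(\log N)/8$.*

*Proof.* Let $P_k$ and $P_0$ be the laws of the whole interaction, and let $T_k$ count the plays of $k$. The chain rule gives $\mathrm{KL}(P_0\|P_k)\le T\alpha+\alpha'\mathbb E_0T_k$. Under (a), Pinsker's and Jensen's inequalities yield $\frac1N\sum_k\mathbb E_kT_k\le T/N+T/4\le3T/4$.

Under (b), obtain $P_k'$ from $P_k$ by replacing $P_k^k$ with $P_0^k$. This leaves the probability of $\{T_k>0\}$ unchanged, and $\mathrm{KL}(P_k'\|P_0)\le T\alpha$. Since $\frac1N\sum_kP_0(T_k>0)\le T/N\le N^{-1/2}$, Fano's inequality gives

$$\frac1N\sum_kP_k(T_k>0)\le\frac{T\alpha+\log2}{\log\sqrt N}\le\frac12.$$

In either case, some $k$ has $\mathbb E_kT_k\le3T/4$. ∎

### 5.1 CONVEX CLASSES

**Theorem 2.** *Let $0<r\le1/\kappa$. For all $N$ and $T$,*

$$T\,\omega\Big(\frac1{\sqrt{rT}},\sqrt{\frac NT}\Big)\ \lesssim\ R_T^*(r)\ \lesssim\ \log(NT)\;T\,\omega\Big(\frac1{\sqrt{rT}},\sqrt{\frac NT}\Big).$$

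*If $N\ge T^2$, then $R_T^*(r)\asymp T\,\omega\big(\sqrt{\log N/(rT)},\infty\big)$.*

*Proof.* The upper bounds follow from Theorem 1 and Lemma 1. For the lower bounds, we turn a balanced perturbation into $N$ environments.

*Construction.* Take $v_0$ as in Lemma 1, and let $\lambda\in(0,1]$ be a small constant depending only on $\kappa$. Set $U=v_0+w$ and $U_x=U-\lambda f_x$. These functions take values in $[1,2\kappa]$. By convexity, each $U_x$ is a positive multiple of some $s_x\in\mathcal V$. Writing $\nu(f)=\int f\,d\nu$ and $Z=\nu(U)$, define

$$h=\frac UZ,\qquad h_x=\frac{U_x}{\nu(U_x)},\qquad q(x)=\frac{U_x(x)}Z,\qquad\bar h=\int q(x)h_x\,d\nu(x).$$

All four are probability densities with respect to $\nu$, with values in $[1/(2\kappa),2\kappa]$. For $q$, this uses balance. The identities

$$h_x-h=\frac{\lambda(\nu(f_x)h-f_x)}{\nu(U_x)},\qquad h(x)-q(x)=\frac{\lambda f_x(x)}Z$$

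show that, for some $C=C(\kappa)\ge1$,

$$\|\bar h-h\|_\nu\le C\lambda\rho,\qquad\|\bar h-h\|_\infty\le C\lambda,\qquad\|q-h\|_\nu\le\lambda\sigma.\tag{9}$$

In each round, environment $k$ draws $X\sim q\nu$ and gives loss $X$ to arm $k$. It draws the other losses independently from $h_X\nu$. It uses the profile $s_X$ and the rate $r\nu(s_X)\in[r,1]$, so an arm with loss $y$ volunteers with probability $r/h_X(y)$. The advantage of arm $k$ is

$$\Delta=\int y(\bar h-q)(y)\,d\nu(y)\ge\frac{\lambda A}{2\kappa}-\|\bar h-h\|_\nu.\tag{10}$$

*Information.* The *report* of an unplayed arm is its loss if it volunteers, and a blank otherwise. Whatever $X$ is, the report of an arm $i\ne k$ equals $y$ with probability $r\nu(\{y\})$ and is blank with probability $1-r$. Call this law $\Lambda$. Under $P_0^j$, let the played loss have law $\bar h\nu$, and let the reports be independent of it and of each other, with law $\Lambda$.

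If $j=k$, the laws $P_k^j$ and $P_0^j$ differ only in the played loss, whose densities are $q$ and $\bar h$. Bounding each divergence by the corresponding $\chi^2$-divergence and using (9), we may take $\alpha'\lesssim\lambda^2(\sigma^2+\rho^2)$.

If $j\ne k$, the played loss $Y$ has law $\bar h\nu$ under both. The only difference is the conditional law of the report of $k$. Given $Y=y$, this report equals $x$ with probability

$$\nu(\{x\})\,q(x)\,\frac r{h_x(x)}\,\frac{h_x(y)}{\bar h(y)}=r\nu(\{x\})\big(1+\psi(x,y)\big),\qquad\psi(x,y)=\frac{h(y)-\bar h(y)-\lambda f_x(y)/Z}{\bar h(y)}.$$

By (9), $\iint\psi^2\,d\nu\,d\nu\lesssim\lambda^2\rho^2$, and $|\psi|\le1/2$ for small $\lambda$. Since $r\le1/2$, the likelihood ratio with respect to $\Lambda$ lies in $[1/2,3/2]$, including at the blank. The conditional $\chi^2$-divergence is

$$r\int\psi^2\,d\nu(x)+\frac{r^2}{1-r}\Big(\int\psi\,d\nu(x)\Big)^2\le2r\int\psi^2\,d\nu(x).$$

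Averaging over $y$, we may take $\alpha\lesssim r\lambda^2\rho^2$.

*Choice of the perturbation.* Fix $\varepsilon,\tau$ and write $\omega=\omega(\varepsilon,\tau)$. There are two cases.

- If $\omega\ge8\kappa C\varepsilon$, take an admissible perturbation with $A\ge\omega/2$. Then (9) and (10) give $\Delta\ge\lambda\omega/(8\kappa)$. Also $\rho\le\varepsilon\le\omega\le\tau$.
- Otherwise $\omega\lesssim\min\{1,\varepsilon,\tau\}$, and we take the two-point perturbation. All its $U_x$ are multiples of $v_0$, so $\bar h=h$, and (10) gives $\Delta\gtrsim\lambda\omega$.

In both cases $\rho\le\min\{\varepsilon,\tau\}$ and $\sigma\le\tau$. Hence

$$\Delta\gtrsim\lambda\omega,\qquad\alpha\lesssim\lambda^2r\varepsilon^2,\qquad\alpha'\lesssim\lambda^2\tau^2.$$

For small enough $\lambda$, Lemma 6(a) applies with $\varepsilon=1/\sqrt{rT}$ and $\tau=\sqrt{N/T}$. If $N\ge\max\{T^2,256\}$, Lemma 6(b) applies with $\varepsilon=\sqrt{\log N/(rT)}$ and $\tau=\infty$. In the remaining case $T^2\le N<256$, the first bound and Lemma 1 already give $R_T^*(r)\gtrsim T$. ∎

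### 5.2 MONOTONE PROFILES WITH A CHANGING DIRECTION

Suppose that bad news travels faster in some rounds and good news in others. The next result shows that the reports can then carry no information about the best arm at all.

**Theorem 3.** *Let $0<a\le1/3$, and let $\mathcal V$ be the nonconvex class of all monotone functions from $[0,1]$ to $[1,1+3a]$. Every learner has worst-case regret $\Omega(\min\{aT,\sqrt{NT}\})$, with a universal constant. This holds even if $r_t=1$ and every arm volunteers with probability at least $1-2a$.*

*Proof.* Let $\lambda=\min\{a/(2\pi),\sqrt{N/(8T)}\}$ and $\phi(x)=\lambda\sin(2\pi x)$, so that $|\phi(x)|\le a\min\{x,1-x\}$. In each round, draw $X$ with Lebesgue density $1+\phi$ and an independent fair sign $\xi$. Define

$$h(y)=\begin{cases}1-\xi a(1-X),&y<X,\\1+\phi(X),&y=X,\\1+\xi aX,&y>X.\end{cases}$$

This is a monotone probability density with values in $[1-a,1+a]$. Environment $k$ gives loss $X$ to arm $k$ and draws the other losses independently from $h$. It sets $r_t=1$ and $v_t=h/(1-a)\in\mathcal V$. An arm with loss $y$ then volunteers with probability $(1-a)/h(y)\ge1-2a$.

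Let $\Lambda$ be the law that is uniform on $[0,1]$ with probability $1-a$ and blank otherwise. Given $(X,\xi)$, the reports of the arms $i\ne k$ are independent with law $\Lambda$. The report of $k$ also has law $\Lambda$, because the factor $1+\phi(X)$ cancels.

The pair formed by $X$ and the report of $k$ is independent of $\xi$. Averaging $h$ over $\xi$ shows that, given this pair, the loss of a played arm $j\ne k$ is uniform.

Let $P_0^j$ consist of a uniform played loss and independent reports with law $\Lambda$. We have shown that $P_k^j=P_0^j$ for $j\ne k$. For $j=k$, only the played loss differs. Thus Lemma 6(a) applies with $\alpha=0$, $\alpha'=\lambda^2$ and $\Delta=-\int_0^1x\phi(x)\,dx=\lambda/(2\pi)$. ∎

## 6 EXAMPLES

We now evaluate the modulus for three classes of functions from $[0,1]$ to $[1,\kappa]$. The Hölder class of order $\beta>0$ consists of the functions whose derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant one.

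**Proposition 1.** *We have $\omega(\varepsilon,\tau)\asymp\min\{1,\tau,\varphi(\varepsilon)\}$, where*

1. *$\varphi(\varepsilon)=\varepsilon\sqrt d$ for the functions that are constant on each of $d\ge2$ equal intervals;*
2. *$\varphi(\varepsilon)=\varepsilon^{2\beta/(2\beta+1)}$ for the Hölder class of order $\beta$;*
3. *$\varphi(\varepsilon)=\varepsilon^{2/3}$ for the nondecreasing functions, and likewise for the nonincreasing ones.*

*The upper bound in item 1 holds for every class spanning a space of dimension $d$.*

*Proof.* By Lemma 1, we may assume $\varepsilon\le1$, and for the upper bounds it suffices to show $A\lesssim\varphi(\varepsilon)$.

Suppose that $[0,1]$ is divided into $K$ cells, and that on each cell every $f_x$ is uniformly within $\xi$ of a fixed space of dimension $k$. For $x$ in a cell $E$, let $\chi(x)$ be the sum of the squares of an orthonormal basis of that space in $L^2(\nu|_E)$. Then $\int_E\chi\,d\nu\le k$, and at each atom $x\in E$,

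$$|f_x(x)|\le\xi+\sqrt{\chi(x)}\big(\|f_x\|_\nu+\xi\sqrt{\nu(E)}\big).$$

Integration and the Cauchy–Schwarz inequality give $A\le(1+\sqrt k)\xi+\varepsilon\sqrt{kK}$. For item 1, take $K=1$, $k=d$ and $\xi=0$. For item 2, Taylor expansion on equal cells gives $k=\lceil\beta\rceil$ and $\xi\lesssim K^{-\beta}$, and we take $K\asymp\varepsilon^{-2/(2\beta+1)}$.

For item 3, let $x(s)$, $s\in(0,1]$, be the quantile function of $\nu$, reversed in the nonincreasing case. The function $F(s)=w(x(s))$ and each function $u_y(x(\cdot))$ are nondecreasing, also after extension by zero to $s\le0$. Comparing them with their averages over $[s-z,s]$ gives

$$f_{x(s)}(x(s))\le F(s)-F(s-z)+\|f_{x(s)}\|_\nu/\sqrt z.$$

The right side is nonnegative, so $A$ is at most its integral over $s$. Hence $A\le\kappa z+\varepsilon/\sqrt z$, and we take $z=\varepsilon^{2/3}$.

For the lower bounds, let $\nu$ be uniform on the midpoints of $K\ge2$ equal cells. Suppose that some $w\in\mathcal V$ stays in $\mathcal V$ when we add or subtract a bump supported in any one cell, with height $b$ at its midpoint. Let $f_x$ be the bump at $x$ multiplied by $\operatorname{sign}(x-1/2)$. This perturbation is balanced, with $A\ge b/5$, $\rho\le b/\sqrt K$ and $\sigma\le b$. By Lemma 1,

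$$\omega(\varepsilon,\tau)\ge\tfrac15\min\{b,\varepsilon\sqrt K,\tau\}.$$

For item 1, take $w=3/2$, $K=d$ and flat bumps with $b=1/2$. For item 2, take $w=3/2$, smooth bumps with $b\asymp K^{-\beta}$, and $K\asymp\varepsilon^{-2/(2\beta+1)}$. For item 3, take $w(x)=1+x$ or $2-x$, triangular bumps with $b=1/(2K)$, and $K\asymp\varepsilon^{-2/3}$. ∎

Together with Theorems 2 and 3, this proves the table in Section 1. For general $N$, each entry is additionally capped at $\sqrt{NT}$, up to logarithmic factors. For binary losses, every profile agrees with an affine one. Item 1 then shows that arbitrary bounded selection costs only a constant factor over the Erdős–Rényi bound.

When the direction of monotonicity and a floor on the probabilities are known, sorting can replace the program, and no bound on the profiles is needed.

**Proposition 2.** *Suppose that in every round the probability of volunteering is a nonincreasing function of the loss, and is at least a known $r>0$. Then regret at most $3T^{2/3}(\log N/r)^{1/3}$ is achievable. The same holds for nondecreasing probabilities.*

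*Proof.* Use one group, and let $w_j\le1/r$ be the reciprocal of the probability that $j$ volunteers. Sort $S$ by loss, breaking ties by index, in the direction that makes $w_j$ nondecreasing. Starting at zero, lay down consecutive intervals $E_j$ of lengths $p_j$. Let $F=w_j$ on $E_j$, and $F=0$ on the negative axis. For $z>0$, set

$$\hat\ell_i=\mathbf 1\{i\in S\}\,\frac{\ell_i}{z\,p_ip_I}\int_{E_i}\big|E_I\cap[s-z,s]\big|\,ds\ \in[0,1/z].$$

Let $\bar F(s)$ be the average of $F$ over $[s-z,s]$. Lemma 2, with the intervals now built from $B$, gives

$$p_i(\ell_i-\mathbb E\hat\ell_i)=\ell_i\,\mathbb E\Big[\mathbf 1\{i\in B\}\int_{E_i}(F-\bar F)\,ds\Big].$$

Since $F(s-z)\le\bar F(s)\le F(s)$, these terms are nonnegative and sum to at most $z/r$. Also $\mathbb E\hat\ell_i^2\le1/z$. By (7), exponential weights with a constant rate $\gamma$ has regret at most $\log N/\gamma+\gamma T/z+Tz/r$. Take $z=\sqrt{\gamma r}$ and $\gamma=r^{1/3}(\log N/T)^{2/3}$. ∎

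## 7 CONCLUSION & FUTURE WORK

We extended Erdős–Rényi side observations to arms whose willingness to report depends on their loss. For convex classes of bounded profiles, one modulus determines the value of these observations, and Exp3-Sel attains it without estimating the rates or the profiles. The arms need not be equally visible. It is enough that they follow a common rule from a class with a small modulus.

Some gaps remain in Theorem 2. Its constants depend on $\kappa$, its lower bounds assume $r\le1/\kappa$, and a logarithmic factor separates the bounds when $N<T^2$.

We also have no characterization for nonconvex classes. Theorem 3 shows that the union of two classes with regret of order $T^{2/3}$ can be as hard as the bandit problem. It would be interesting to find how the regret moves between these rates when the direction of selection changes only a limited number of times.
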